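# Near-Equilibrium in Labor Markets with Many Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labor markets in which each worker has a weight, common to all firms, and the output of each firm is its own non-decreasing concave function of the total weight it hires. Meir and Tennenholtz proved that such a market has a pure subgame perfect equilibrium when there are two firms, and that it may have none when there are three. We extend their existence theorem, in quantitative form, to any number $k\ge2$ of firms. Let $\mu$ be the largest value of a single worker to a firm. We show that there is always an outcome in which the gains from deviating, *summed over all firms*, are at most
$$\mu\cdot\min\{k-2,\ C\log^2 k\},$$
where $C$ is an absolute constant. There is no further dependence on the number of workers, their weights, or the sizes of the firms. The bound $(k-2)\mu$ is achieved with salaries proportional to weight, and for such salaries it is best possible for every $k$. With unrestricted salaries, no bound below $\mu/4$ holds for any $k\ge3$.

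## 1 Introduction

In the labor market of Kelso and Crawford [1], firms compete for indivisible workers by offering salaries. An outcome is stable if no firm would prefer a different team at the going salaries. Stable outcomes exist when workers are gross substitutes, but this condition already fails for very simple production functions.

Consider suppliers who offer different amounts of storage, and firms that care only about the total they obtain, with diminishing returns. Meir and Tennenholtz [2] call such markets *weighted games*. Their main theorem on these games says that two firms always have an equilibrium, in which salaries are proportional to weight. They also show that three firms may have no equilibrium, even when the firms are identical.

An extension to all weighted games must therefore allow some instability, and we ask how much. We add up, over all firms, the most that each could gain by deviating. This sum is the total subsidy needed to keep every firm with its team. We measure it in units of $\mu$, the value of the best single worker. In these units the theorem of [2] gives $0$ for two firms, and standard rounding gives $k$ for $k$ firms.

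For proportional salaries we show that the exact worst case is $k-2$, which contains the theorem of [2]. Our main result is that unrestricted salaries do much better: $O(\log^2k)$ suffices. Thus a subsidy worth polylogarithmically many individual workers stabilizes the whole market, however many workers each firm employs. The firms may have different production functions, and nothing is assumed about the weights. We know of no earlier bound in these units that is sublinear in $k$.

### 1.1 Structure of the paper

Section 2 defines the model. Section 3 relates instability to a linear program and states our rounding tools. Section 4 contains the results, first for proportional salaries and then for arbitrary ones. Section 5 summarizes them in Table 1 and discusses related work. The longer proofs are in Appendix A, and the lower-bound example is in Appendix B.

## 2 Preliminaries

Logarithms are to base 2, all constants in $O(\cdot)$ are absolute, and $z^+=\max\{z,0\}$. All random variables take finitely many values. For a vector $\mathbf a$ we write $a(S)=\sum_{j\in S}a_j$. For a list $A$ of numbers, $A[t]$ is the number of entries that are at least $t$. For a set $A$ of workers, $A[t]$ refers to the list of their weights.

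### 2.1 Value functions

A *weighted game* $G$ has $k\ge2$ firms and a finite nonempty set $N$ of workers with weights $w_j>0$. Firm $i$ values a team $S$ at $v_i(S)=v_i(w(S))$, where $v_i:\mathbb R_+\to\mathbb R_+$ is non-decreasing and concave, and $v_i(0)=0$. The games of [2] have integer weights and non-increasing marginal values, and are included by linear interpolation. We put
$$\mu=\max_{i,j}v_i(\{j\}),$$
and assume $\mu>0$.

Outside the examples, we scale the weights so that $\max_jw_j=1$. Concavity gives, for $q,e\ge0$,
$$v_i(q+e)-v_i(q)\le v_i(e)\le\mu\max\{1,e\}.\tag{1}$$
Since $v_i(q)/q$ is non-increasing, we also have, for $R\ge0$,
$$v_i(Q)-v_i(R)\le\mu\,(Q-R)^+\qquad\text{whenever }Q\ge1.\tag{2}$$

### 2.2 Equilibrium concepts

In the game of [2], the firms post salaries and each worker then joins a firm that offers her the most. An *outcome* $(P,\mathbf x)$ consists of a partition $P=(S_1,\dots,S_k)$ of $N$ and a salary vector $\mathbf x\ge0$ posted by all firms. We lose nothing by excluding idle workers, who earn zero and can be added to any team. The outcome is *proportional* if $\mathbf x=\delta\mathbf w$ for some $\delta\ge0$. Its welfare is $SW(P)=\sum_iv_i(S_i)$, and $OPT$ is the maximum welfare.

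A deviating firm can hire any set $S$ for slightly more than $x(S)$, and cannot hire it for less. The supremum of its gains is therefore its *regret*
$$\max_{S\subseteq N}\big(v_i(S)-x(S)\big)-\big(v_i(S_i)-x(S_i)\big).$$

**Definition 1.** The *total regret* of an outcome is the sum of the regrets of the firms. The *instability* $\Gamma(G)$ is the least total regret of an outcome of $G$.

The outcomes with total regret zero are the Walrasian equilibria. As shown in [2], these correspond to the pure subgame perfect equilibria (PSPE) of the game.

## 3 Properties of nearly stable outcomes

### 3.1 LP formulation

A *fractional allocation* gives each firm a random team $S_i$, such that $\sum_i\Pr(j\in S_i)\le1$ for every worker $j$. Let $LP$ be the maximum of $\sum_i\mathbb E\,v_i(S_i)$. This is the configuration linear program. Its dual minimizes, over $\mathbf x\ge0$,
$$D(\mathbf x)=x(N)+\sum_i\max_S\big(v_i(S)-x(S)\big).$$
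The following fact is known [3, 4]. It follows by summing the regrets and applying LP duality.

**Lemma 3.1.** *The total regret of $(P,\mathbf x)$ is $D(\mathbf x)-SW(P)$. Hence $\Gamma(G)=LP-OPT$, and every optimal partition attains this value with suitable salaries.*

**Lemma 3.2.** *Some optimal fractional allocation uses every worker with total probability exactly $1$, and has $w(S_i)\in[q_i,q_i+1]$ with certainty, for suitable numbers $q_i\ge0$.*

*Proof.* An underused worker can be added to teams that lack her, so some optimum uses all workers fully. Among these optima, minimize $\sum_i\mathbb E\,w(S_i)^2$.

Suppose that a firm uses teams $S,S'$ with $w(S)>w(S')+1$. Pick $j\in S\setminus S'$, and replace equal small probabilities of $S$ and $S'$ by $S\setminus\{j\}$ and $S'\cup\{j\}$. The new weights have the same sum as the old ones and lie strictly between them. The value does not decrease and the sum of squares does, a contradiction. $\square$

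### 3.2 Rounding tools

The next lemma selects one value of each of several random variables while nearly preserving monotone statistics. Constant functions are allowed in it. It is proved in Appendix A.1.

**Lemma 3.3.** *Let $X_1,\dots,X_s$ be random variables and let $T\subset\mathbb R$ be finite. Suppose that each possible value $\omega$ of each variable carries six non-increasing functions $f^1_\omega,\dots,f^6_\omega:T\to[0,1]$, and $d\ge0$ numbers $u_{\omega,1},\dots,u_{\omega,d}\in[0,2]$. Put $\Lambda=\log(2+s+d)$. One can choose a possible value $\omega_r$ of each $X_r$ so that:*

*(a) for all $c\le6$ and $t\in T$,*
$$\Big|\sum_rf^c_{\omega_r}(t)-\sum_r\mathbb Ef^c_{X_r}(t)\Big|=O(\Lambda);$$

*(b)*
$$\sum_{\ell=1}^d\int_0^2\Big|\#\{r:u_{\omega_r,\ell}\ge t\}-\sum_r\Pr(u_{X_r,\ell}\ge t)\Big|\,dt=O\big(d^{3/2}\sqrt\Lambda\big).$$

For functions of the form $t\mapsto\mathbf 1[a_\omega\ge t]$, part (a) extends to all real $t$, provided that $T$ contains all the numbers $a_\omega$.

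**Corollary 3.4.** *There is an absolute constant $C_1$ with the following property. Let $\nu$ be a finitely supported measure of mass $s$ on pairs $(a,b)$ of positive numbers. There is a list of pairs from its support in which, for every $t>0$, the numbers of pairs with $a\ge t$, with $b\ge t$, and with $a+b\ge t$ are each within $C_1\log(2+s)$ of the corresponding $\nu$-mass. If $s$ is an integer, the list has exactly $s$ entries.*

*Proof.* Assume $s>0$. Add mass $\lceil s\rceil-s$ at $(0,0)$ and normalize. Apply Lemma 3.3 with $d=0$ to $\lceil s\rceil$ variables with this distribution, and discard the selected copies of $(0,0)$. $\square$

The last tool builds light teams of prescribed weights. The weights may lie on arbitrarily many scales. It is proved in Appendix A.2.

**Lemma 3.5.** *Let $M\ge1$ and $e\ge0$. Let $\mathcal F$ be a random list of at most $M$ nonempty sets of workers, each of weight less than $2$. Put*
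$$\mathrm{In}(t)=\mathbb E\sum_{S\in\mathcal F}S[t],\qquad \mathrm{Out}(t)=\mathbb E\,\#\{S\in\mathcal F:w(S)\ge t\}.$$
*Let $U$ be a set of workers and $A$ a list of targets in $(0,2)$, such that $U[t]\ge\mathrm{In}(t)$ and $A[t]\le\mathrm{Out}(t)+e$ for all $t>0$. After $O(e+\log 2M)$ fictitious workers of weight $2$ are added to $U$, it has disjoint subsets, one for each target, each weighing at least its target.*

## 4 Weighted games

### 4.1 Proportional salaries

The case $k=2$ of the following theorem is Theorem 4.1 of [2].

**Theorem 4.1.** *Every weighted game with $k$ firms has a proportional outcome with total regret at most $(k-2)\mu$.*

*Proof.* Let $W=w(N)$ and $\Sigma=\{w(S):S\subseteq N\}$. Let $\bar v_i\le v_i$ be the function on $[0,W]$ that interpolates $v_i$ linearly between consecutive points of $\Sigma$. It is concave and non-decreasing.

Choose $\mathbf z\ge0$ maximizing $\sum_i\bar v_i(z_i)$ subject to $\sum_iz_i=W$. If $z_1,z_2\notin\Sigma$, then the objective is locally linear, hence constant, under transfers between these two coordinates. We can thus move until one of them reaches $\Sigma$. Say $z_1\in\Sigma$.

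There is a Lagrange multiplier $\delta\ge0$ such that each $z_i$ maximizes $\bar v_i(z)-\delta z$ on $[0,W]$. This maximum is also attained in $\Sigma$, so $D(\delta\mathbf w)=\sum_i\bar v_i(z_i)$.

Give firm 1 a team of weight exactly $z_1$. Place the other workers in a row, as intervals of lengths $w_j$, and make $k-2$ cuts to obtain parts of lengths $z_2,\dots,z_k$. Move each cut to the nearest endpoint of a worker, breaking ties to the left. This defines a partition $P$.

Each move shortens at most one part, by at most $1/2$. By concavity, it costs the owner $i$ of that part at most $\bar v_i(1/2)\le\mu$. So $SW(P)\ge D(\delta\mathbf w)-(k-2)\mu$, and Lemma 3.1 applies. $\square$

The bound is exact for every $k$, even for identical firms.

**Example 4.2.** Take two workers, of weights $1$ and $k$, and let $v_i(q)=\min\{q,1\}$ for all $i$. Then $\mu=1$ and $OPT=2$. For every $\delta\ge0$,
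$$D(\delta\mathbf w)\ge\delta(k+1)+k(1-\delta)\ge k.$$
Hence every proportional outcome has total regret at least $k-2$. $\diamond$

### 4.2 Arbitrary salaries

In Example 4.2, paying both workers $1$ gives a PSPE. Our main theorem shows that linear growth in $k$ can always be avoided.

**Theorem 4.3.** *There is an absolute constant $C$ such that every weighted game with $k\ge2$ firms satisfies*
$$\Gamma(G)\le C\mu\log^2k.$$

The proof is in Appendix A.3, and we outline it here. By Lemma 3.1, we must round a fractional allocation with a loss of $O(\mu\log^2k)$. We cannot afford to lose one worker at each firm. We also cannot afford to discard a whole team, which may be worth arbitrarily many times $\mu$.

We select one team for each firm and then rebuild its *weight* from disjoint sets of workers. Teams are cut near integer positions, and the pieces are grouped into dyadic blocks. All blocks of level $\ell$ weigh within $1$ of $2^\ell$, whichever firm they come from. A counting error at that level therefore costs $O(1)$ in weight, rather than $2^\ell$.

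This handles teams of weight polynomial in $k$. For heavier teams we use a dichotomy. Either the plentiful workers allow very fine adjustments of weight, or their weights are all close to multiples of one number $g$. In the second case whole multiples of $g$ can be traded, and the small remainders can be allocated almost as if they were divisible.

**Corollary 4.4.** *Let $\gamma_k=\min\{k-2,\,C\log^2k\}$. In a weighted game with $k$ firms, every optimal partition has salaries with total regret at most $\gamma_k\mu$. At these salaries, for every $\epsilon>0$, at most $\gamma_k/\epsilon$ firms can gain more than $\epsilon\mu$. Moreover,*
$$LP/OPT\le1+\gamma_k\,\mu/OPT.$$

*Proof.* Combine Theorems 4.1 and 4.3 with Lemma 3.1. $\square$

A term of order $\mu$ cannot be avoided, as the example in Appendix B shows.

**Proposition 4.5.** *For every $k\ge3$, the supremum of $\Gamma(G)/\mu$ over weighted games with $k$ firms is at least $1/4$. The supremum of $LP/OPT$ is at least $4-2\sqrt2>1.171$.*

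## 5 Discussion

Table 1 summarizes the results. The constant $C$ given by our proof is large, so for small $k$ the bound $k-2$ is the better one.

| Number of firms | Proportional salaries | Arbitrary salaries |
|---|---|---|
| $k=2$ | $0$ [2] | $0$ [2] |
| $k\ge3$ | exactly $k-2$ (Thm. 4.1, Ex. 4.2) | $O(\log^2k)$ (Thm. 4.3); at least $1/4$ (Prop. 4.5) |

*Table 1: The least total regret in weighted games, in the worst case and in units of $\mu$.*

**Related work and implications.** Duguet et al. [4] study total regret in general combinatorial markets. For monotone valuations, a vertex argument in the spirit of the Shapley–Folkman lemma bounds it by the full values of $\min\{k,|N|\}$ buyers. In weighted games, the rounding of Shmoys and Tardos [5] loses at most one worker per firm, which gives $\Gamma(G)\le k\mu$. Theorem 4.3 replaces the factor $k$ by $O(\log^2k)$.

Meir and Tennenholtz [2] ask for the largest ratio $LP/OPT$ in weighted games, and give the lower bound $47/46$. For identical firms, the work of Palma Foster, Schewior and Soto [6] on early work and concave load balancing gives guarantees of $11/12$. Kell and Sun [7] give multiplicative guarantees, depending on curvature, when weights are firm-specific. We do not determine the largest ratio. Proposition 4.5 raises the lower bound, using non-identical firms, and Corollary 4.4 shows that the ratio tends to $1$ whenever $\mu\log^2k=o(OPT)$.

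The closest techniques come from bin packing, where Karmarkar and Karp [8] and Hoberg and Rothvoss [9] prove polylogarithmic additive gaps. Their errors are counted in whole bins, which correspond to whole teams. Ours are counted in single workers, and the dyadic blocks and the dichotomy are there for that purpose. Buchem et al. [10] also measure load-balancing errors by the largest job, but they allow an error on every machine and compare with the integral optimum.

Our tools use several existing ideas. Iterated rounding that preserves prefix sums goes back to [8] and to work on the discrepancy of permutations [11, 12]. Controlling an $L^2$ error by avoiding the top singular directions appears in Larsen [13]. Lemma 3.5 is a covering relative of the theorem of [9], and like that proof it glues small items together. Pairwise merging of jobs is used in [14], and a reduction from general configurations to triples appears in [15]. Our example in Appendix B follows the pattern of large and small items used by Kalaitzis et al. [16], whose bidders have different sets of eligible items.

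**Possible extensions.** We do not know whether $\Gamma(G)=O(\mu)$. The additive gap of bin packing is now known to be unbounded [17, 15]. This does not settle our question, since a tiny error in weight invalidates a bin but costs a firm very little. We have also not addressed the efficient computation of the outcome in Theorem 4.3.

## A Proofs

### A.1 Proof of Lemma 3.3

Regard the ranges of the variables as disjoint, and let $y_\omega$ be the probability of $\omega$. We turn $\mathbf y$ into a $0/1$ vector while keeping its sum on each range equal to $1$.

Given a non-increasing function $F$ from a finite set of reals to $[0,B]$, and a *spacing* $b>0$, split the domain into maximal runs on which $\lfloor F/b\rfloor$ is constant. Call the first and last points of the runs *checkpoints*. There are at most $2(B/b+1)$ of them, and $F$ varies by less than $b$ on each run.

**Reducing the support.** For each $\ell$, treat the indicators $\mathbf 1[u_{\omega,\ell}\ge t]$ as one more family of functions, defined on the values $u_{\omega,\ell}$ that occur. For each of the $6+d$ families, take the checkpoints of $\sum_\omega y_\omega f_\omega$ with spacing $1$.

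Replace $\mathbf y$ by a vertex of the polytope of nonnegative vectors with the same range sums and the same values at all checkpoints. Its support has size at most $s+2(s+1)(6+d)$. The old and new sums are monotone and agree at both ends of each run, so they differ by less than $1$ everywhere. This contributes at most $1$ to (a) and $2d$ to (b).

**One round.** Let $J$ be the set of fractional coordinates, and suppose that $m=|J|\ge208$. We add to $\mathbf y$ a vector $\Delta\in\mathbb R^J$ that keeps all coordinates in $[0,1]$ and satisfies three groups of homogeneous linear equations.

(i) The sum of $\Delta$ on each range is zero. A range that meets $J$ meets it at least twice, so these are at most $m/2$ equations.

(ii) For each $c\le6$, the function $\sum_J\Delta_\omega f^c_\omega$ vanishes at the checkpoints of $\sum_Jf^c_\omega$ with spacing $192$. These are at most $m/16+12$ equations. If $t_0$ is the first point of the run containing $t$, they imply
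$$\Big|\sum_J\Delta_\omega f^c_\omega(t)\Big|\le\sum_J\big(f^c_\omega(t_0)-f^c_\omega(t)\big)<192.$$

(iii) If $d\ge1$, let $V:\mathbb R^J\to L^2([0,2])^d$ be the linear map whose column $\omega$ is $(\mathbf 1[u_{\omega,\ell}\ge t])_{\ell\le d}$. We define a projection $\Pi$ as follows.

- If $m<16d$, let $\Pi=0$. Each column of $V$ has squared norm at most $2d\le64d^2/m$.
- Otherwise divide $[0,2]$ into $h=\lfloor m/(16d)\rfloor$ equal cells, and let $\Pi$ project orthogonally onto the functions that are constant on each cell in each coordinate. A column of $(I-\Pi)V$ is bounded by $1$ and is supported on one cell per coordinate. Its squared norm is thus at most $2d/h\le64d^2/m$.

In both cases $\Pi$ has rank at most $m/16$, and the squared singular values of $(I-\Pi)V$ sum to at most $64d^2$. We require that $\Pi V\Delta=0$, and that $\Delta$ be orthogonal to the top $\lfloor m/16\rfloor$ right singular vectors of $(I-\Pi)V$. Then
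$$\|V\Delta\|^2\le\frac{64d^2}{m/16}\,\|\Delta\|^2\le1024d^2.$$
We also require that $V\Delta$ be orthogonal to the sum of the corresponding vectors from all earlier rounds. Group (iii) has at most $m/8+1$ equations.

In total there are at most $11m/16+13\le3m/4$ equations. The feasible set contains $\Delta=0$, and any vertex of it leaves at most $3m/4$ coordinates fractional. We move to such a vertex.

**Conclusion.** After $O(\Lambda)$ rounds, fewer than $208$ coordinates are fractional. The rounds contribute $O(\Lambda)$ to (a). By orthogonality, the sum of the vectors $V\Delta$ has norm $O(d\sqrt\Lambda)$. By Cauchy–Schwarz, it contributes at most $\sqrt{2d}\cdot O(d\sqrt\Lambda)$ to (b).

Finally, select any value of positive mass in each undecided range. This adds $O(1)$ to (a) and $O(d)$ to (b). $\square$

### A.2 Proof of Lemma 3.5

**Merging within a set.** We assemble each $S\in\mathcal F$ from single workers, in stages indexed by the powers of two $\sigma\le2$ in increasing order. At stage $\sigma$, list the current pieces of weight at most $\sigma$ from heaviest to lightest. Merge the first with the second, the third with the fourth, and so on. Stages below the least weight are empty.

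By induction, at most one piece weighs at most $\sigma/2$ before stage $\sigma$, and at most one weighs at most $\sigma$ after it. Indeed, only the last listed piece can weigh at most $\sigma/2$, so every pair that avoids it weighs more than $\sigma$. In particular, $S$ is a single piece after stage $2$.

Record a merge as the pair $(a,b)$ of the weights of its pieces, with $a\le b$. At stage $\sigma$ we have $b\in(\sigma/2,\sigma]$, and at most one merge in each set has $a\le\sigma/2$. Let $\nu_\sigma(a,b)$ be the expected number of merges $(a,b)$ at stage $\sigma$, over all of $\mathcal F$. Let $s_\sigma$ be the mass of $\nu_\sigma$, with $s_\sigma=0$ for $\sigma>2$. In each set, all but at most one of the pieces made at stage $\sigma$ are merged at stage $2\sigma$. Hence
$$s_\sigma+M\le2(s_{2\sigma}+M).\tag{3}$$

Put $\chi_t(a,b)=\mathbf 1[a+b\ge t]-\mathbf 1[a\ge t]-\mathbf 1[b\ge t]$. Counting the pieces of weight at least $t$ gives
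$$\mathrm{In}(t)+\sum_\sigma\int\chi_t\,d\nu_\sigma=\mathrm{Out}(t).\tag{4}$$

**Rounding the merges.** Let $E_\sigma=\lceil C_1\log(2+s_\sigma)\rceil$ and $c=\lceil8C_1\rceil$. Apply Corollary 3.4 to $\nu_\sigma$. From the resulting list delete the $E_\sigma+c$ merges with the largest $a$, or all merges if there are fewer.

Let $\Delta_\sigma(t)$ be the sum of $\chi_t$ over the retained merges, minus $\int\chi_t\,d\nu_\sigma$. There are three cases.

- If $t>2\sigma$, then $\Delta_\sigma(t)=0$.
- If $\sigma/2<t\le2\sigma$, then $\Delta_\sigma(t)\ge-4E_\sigma-c$. Rounding loses at most $3E_\sigma$, and each deletion loses at most $1$.
- If $t\le\sigma/2$, then $\chi_t=-\mathbf 1[a\ge t]$. At most $(\nu_\sigma(a\ge t)-c)^+$ retained merges have $a\ge t$, so $\Delta_\sigma(t)\ge\min\{c,\nu_\sigma(a\ge t)\}\ge0$. Call the stage *crowded* if $s_\sigma\ge M+c$. For a crowded stage, $\Delta_\sigma(t)\ge c$.

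Fix $t>0$, and let $\sigma_1$ be the power of two in $[t/2,t)$. Only $\sigma_1$ and $2\sigma_1$ fall under the second case. Let $p$ be the number of crowded stages $\sigma\ge4\sigma_1$.

One of the $p+1$ values $4\sigma_1,\dots,2^{p+2}\sigma_1$ is not crowded. So (3) bounds both $s_{\sigma_1}$ and $s_{2\sigma_1}$ by $2^{p+2}(2M+c)$. These two stages therefore lose at most $8C_1p+O(\log2M)$, while the crowded stages gain at least $cp$. Thus
$$\sum_\sigma\Delta_\sigma(t)\ge-O(\log2M)\qquad\text{for all }t>0.\tag{5}$$

**Building the sets.** The *supplies* are the workers of $U$, the fictitious workers, and the sum $a+b$ of each retained merge. The *demands* are the targets and the two entries $a,b$ of each retained merge. All demands are less than $2$.

By (4), (5) and the hypotheses, $O(e+\log2M)$ fictitious workers ensure the following: for every $t\in(0,2]$, there are at least as many supplies as demands of weight at least $t$. Matching both lists in decreasing order therefore gives each demand its own supply of at least the same weight.

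Draw an arc from each demand to its supply, and from the sum of each merge to its two entries. Every node has at most one incoming arc, and the targets have none. The nodes reachable from the targets thus form disjoint finite trees, whose leaves are workers. By induction from the leaves, the workers below a node weigh at least as much as that node. The leaf sets of these trees are the required sets. $\square$

### A.3 Proof of Theorem 4.3

Set
$$K=\max\{k,100\},\qquad L=K^{33},\qquad\tau=K^{-10}.$$
By Lemma 3.1, it suffices to find disjoint teams of total value at least $LP-O(\mu\log^2K)$. Leftover workers can then join any firm.

Start from the random teams of Lemma 3.2. Call firm $i$ *large* if $q_i\ge3L$, and *small* otherwise. If there is no large firm, Steps 1, 3, 4 and 7 are omitted.

#### Step 1: Common and rare workers

Partition $(0,1]$ into at most $K^{13}$ *types*: the interval $(0,1/K]$, and intervals of length $K^{-13}$. A type is *common* if its workers have expected total weight at least $K^{18}$ in the teams of the large firms. Otherwise it is *rare*. We use the same words for the workers of the type.

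The expected weight of rare workers in the team of a large firm is at most $K^{31}$. We now modify the team so that this weight never exceeds $L$.

By Markov's inequality, the event that it exceeds $L$ lies in an event of probability exactly $1/K$, after splitting an atom if necessary. Condition on this larger event, and let $\mathbf z\in[0,1]^N$ be the vector of conditional membership probabilities. It has total weight in $[q_i,q_i+1]$ and rare weight at most $K^{32}$.

Write $\mathbf z$ as a convex combination of vertices of the polytope of vectors in $[0,1]^N$ with the same total weight and the same rare weight. Each vertex has at most two fractional coordinates. Draw a vertex, round these coordinates at random without bias, and use the resulting team on the event.

No membership probability changes. Every team of a large firm now has weight in $[q_i-2,q_i+3]$ and rare weight at most $K^{32}+2\le L$. By (1), each large firm loses at most $3\mu/K$ in expectation, so
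$$\sum_i\mathbb E\,v_i(S_i)\ge LP-3\mu.\tag{6}$$

#### Step 2: Heads, tails and two pools of workers

Arrange each team in a row. A small firm uses any order. A large firm puts its rare workers first, followed by its common workers in a fixed order or in the reverse order, each with probability $1/2$.

Let $m_i=L$ for a large firm and $m_i=\lfloor q_i\rfloor$ for a small one. For $h=0,\dots,m_i$, place cut $h$ after the shortest initial part of the row that weighs at least $h$. The weight of this part lies in $[h,h+1)$. The part before cut $m_i$ is the *head*, and the rest is the *tail*.

A *block of level $\ell$* is the part between cuts $h2^\ell$ and $(h+1)2^\ell$, for an integer $h\ge0$ with $(h+1)2^\ell\le m_i$. Its weight lies in $(2^\ell-1,2^\ell+1)$. The levels are $0,\dots,d$, where $d=\lfloor\log 3L\rfloor=O(\log K)$.

A block is *maximal* if it is not half of a block of the next level. The maximal blocks partition the head, and a firm has at most one at each level. The positions of the blocks, and which of them are maximal, depend only on $m_i$. They are therefore not random.

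The tail of a small firm weighs less than $2$. The tail of a large firm contains only common workers. Its weight is at least $L$ and is within $6$ of its mean, which we denote by $b_i$.

Given the team of a large firm, no common worker is in the head under both orders. Otherwise the two heads would cover the team, which weighs more than $2(L+1)$. Hence each common type has expected total weight at least $K^{18}/2$ in the tails of the large firms.

Let $y_j\in[0,1]$ be the sum, over the large firms, of the probability that $j$ is in the tail. Sort $N$ by non-increasing weight. Put $j$ in $N_1$ if the integer part of the running sum of $\mathbf y$ increases at $j$, and let $N_0=N\setminus N_1$. Then $N_1$ contains only common workers.

On every prefix of the order, the sum of $\mathbf y$ exceeds the number of members of $N_1$ by an amount in $[0,1)$. This has two consequences. First,
$$N_0[t]\ge\sum_{j:\,w_j\ge t}(1-y_j).\tag{7}$$
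Second, if $(h_j)$ is monotone on a set $I$ of consecutive workers, summation by parts gives
$$\Big|\sum_{j\in I\cap N_1}h_j-\sum_{j\in I}y_jh_j\Big|\le4\max_{j\in I}|h_j|.\tag{8}$$
In particular, $|w(N_1)-\sum_ib_i|\le4$, and each common type has weight at least $K^{18}/2-4\ge6K^{16}$ in $N_1$.

#### Step 3: Exchange pairs

An *exchange pair* consists of two disjoint sets $A,B\subseteq N_1$. Its *step* is $w(A)-w(B)$ and its weight is $w(A)+w(B)$. Pairs are *disjoint* if they share no worker.

**Lemma A.1.** *At least one of the following holds.*

- ***Fine case.*** *There are $2K^{13}$ disjoint exchange pairs, each of weight at most $3K^3$ and with step in $[\tau/2,2/K]$.*
- ***Lattice case.*** *There is $g\in[K^{-2},1]$ such that every common worker has weight greater than $1/K$ and within $2\tau$ of $g\mathbb Z$. Moreover, there are $2K^5$ disjoint exchange pairs, each of weight at most $2K$ and with step within $2K\tau$ of $g$.*

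*Proof.* If $(0,1/K]$ is common, group its workers in $N_1$ greedily into sets $A$ of weight in $[1/K,2/K]$. Taking $B=\emptyset$ gives the fine case.

Otherwise choose a representative weight in each common type, and fix one representative $a$. Each common type has at least $6K^{16}$ workers in $N_1$. Consider an integer combination of representatives whose coefficients have absolute sum $n\le3K^3$. By putting the positive terms in $A$ and the negative terms in $B$, we can realize it by $2K^{13}$ disjoint pairs. Each has weight at most $n$, and its step is within $nK^{-13}$ of the value of the combination.

By Dirichlet's approximation theorem, each representative $b$ has integers $1\le q\le K$ and $0\le p\le K^2+1$ with $|qb-pa|\le1/K$. For $b=a$ take $p=q=1$. If $|qb-pa|\ge\tau$ for some $b$, then this combination or its negative gives the fine case, since $(p+q)K^{-13}\le\tau/2$.

We may thus assume that each $b$ is within $\tau$ of $(p/q)a$. Write these fractions in lowest terms, and note that each is at most $2K$. Starting with the fraction $1$, select fractions one at a time. Stop when the least common multiple $q^*$ of their denominators exceeds $K$, or when all are selected. Then $q^*\le K^2$.

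The selected fractions generate the group $(1/q^*)\mathbb Z/\mathbb Z$, which has $q^*$ elements. So some sum of at most $q^*$ of them, with repetitions, equals $u+1/q^*$ for an integer $0\le u\le2Kq^*$. Take the corresponding sum of representatives and subtract $ua$. This combination has $n\le3Kq^*$, and the steps of the pairs realizing it are within $2q^*\tau$ of $g=a/q^*$.

If $q^*>K$, then $K^{-3}\le g\le1/K$, and we have the fine case. If $q^*\le K$, then all fractions were selected, so every common weight is within $\tau+K^{-13}\le2\tau$ of $g\mathbb Z$. Also $g\ge K^{-2}$, and each pair has $w(B)<w(A)\le K$. This is the lattice case. $\square$

Fix one case that holds.

#### Step 4: Offsets in the lattice case

The *offset* $o_j$ of a worker is $w_j$ minus the nearest multiple of $g$, and her *density* is $o_j/w_j$. The density of a common worker is at most $\rho=2K^{-9}$ in absolute value.

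For a large firm $i$, let $\Phi_i$ be the total offset of its tail. It is congruent modulo $g$ to the weight of the tail, but it may vary over a long range. We replace it by a random variable $\phi_i$, jointly distributed with the ordered team, with three properties:

1. $\phi_i-\Phi_i\in g\mathbb Z$.
2. $\mathbb E\,h(\phi_i)\le\mathbb E\,h(\Phi_i)$ for every convex $h$. In particular, the means are equal.
3. All values of $\phi_i$ lie within $g$ of its least value $\underline\phi_i$.

To obtain it, consider the joint distributions that satisfy 1 and 2 and have $\min\Phi_i\le\phi_i\le\max\Phi_i$. They form a nonempty compact set. Choose one that minimizes $\mathbb E\phi_i^2$. Suppose that two values $z,z'$ of $\phi_i$ had $z'>z+g$. We could then move equal small probabilities from $z$ to $z+g$ and from $z'$ to $z'-g$, without changing the teams. This preserves all the constraints and decreases $\mathbb E\phi_i^2$. So property 3 holds.

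#### Step 5: Selecting one team for each firm

Apply Lemma 3.3 with one variable for each firm: its ordered team, together with $\phi_i$ where this is defined. For $1\le\ell\le d$, let $u_{\omega,\ell}$ be the weight of the maximal block of level $\ell$ minus $(2^\ell-1)$, or $0$ if there is no such block.

The six functions are listed below. Each is taken to be zero where it does not apply.

1. The constant $(v_i(S_i)-\min v_i(S_i))/(5\mu)$, where the minimum is over the firm's possible teams.
2. The indicator that the maximal block of level $0$ weighs at least $t$.
3. For a small firm with a nonempty tail, the indicator that the tail weighs at least $t$.
4. For a large firm, the constant $(w(\text{tail})-b_i+6)/12$.
5. The constant $\phi_i-\underline\phi_i$.
6. The function $t\mapsto(\phi_i-tb_i)^+-(\underline\phi_i-tb_i)^+$.

All are non-increasing with values in $[0,1]$. Let $T$ contain all weights of sets of workers and, in the lattice case, all densities.

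Write $Q_i$ for the weight of the selected team. For a large firm, write $\beta_i$ for the weight of its selected tail and $\phi_i^*$ for the selected value of $\phi_i$. By (6), (8) and functions 1 and 4,
$$\sum_iv_i(Q_i)\ge LP-O(\mu\log K),\qquad\Big|\sum_i\beta_i-w(N_1)\Big|=O(\log K).\tag{9}$$
In the lattice case we have $\beta_i\equiv\phi_i^*\pmod g$. Functions 5 and 6, with property 2, give for every density $\theta$
$$\Big|\sum_i(\phi_i^*-\mathbb E\Phi_i)\Big|=O(\log K),\qquad\sum_i(\phi_i^*-\theta b_i)^+\le\sum_i\mathbb E(\Phi_i-\theta b_i)^++O(\log K).\tag{10}$$

The selected teams may overlap. In the next two steps we rebuild their weights from disjoint sets.

#### Step 6: Building the heads and the small tails from $N_0$

Let $n_\ell\le3KL$ be the total number of blocks of level $\ell$ over all firms. It is not random. For $\ell\ge1$, consider the measure that gives $(a,b)$ the expected number of level-$\ell$ blocks whose halves weigh $a$ and $b$. Its mass is the integer $n_\ell$. Corollary 3.4 turns it into a list of exactly $n_\ell$ pairs, which we call the *recipes* of level $\ell$.

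For $0\le\ell\le d$, the *requests* of level $\ell$ are the entries of the recipes of level $\ell+1$, together with the weights of the selected maximal blocks of level $\ell$. Every block is either maximal or half of a block of the next level. Hence there are exactly $n_\ell$ requests.

Let $F_\ell(t)$ be the expected number of level-$\ell$ blocks of weight at least $t$. Let $\varepsilon_\ell(t)$ be the number of selected maximal level-$\ell$ blocks of weight at least $t$, minus its expectation before the selection. By Corollary 3.4:

- the number of level-$\ell$ requests that are at least $t$ is within $|\varepsilon_\ell(t)|+O(\log K)$ of $F_\ell(t)$;
- for $\ell\ge1$, the number of level-$\ell$ recipes with sum at least $t$ is within $O(\log K)$ of $F_\ell(t)$.

For each $\ell\ge1$, match the requests to the recipe sums in sorted order. For two sorted lists $A,A'$ of equal length,
$$\sum_r|A_r-A'_r|=\int\big|A[t]-A'[t]\big|\,dt.$$
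Both of our lists lie in $(2^\ell-1,2^\ell+1)$, so the integrand vanishes outside an interval of length $2$. By Lemma 3.3(b), the total mismatch over all levels $\ell\ge1$ is
$$O(d\log K)+O\big(d^{3/2}\sqrt{\log K}\big)=O(\log^2K).\tag{11}$$

Starting from a selected maximal block, repeatedly replace a request by the two entries of its matched recipe. This produces a binary tree whose leaves are requests of level $0$. Different maximal blocks have disjoint trees. The leaves of a tree sum to at least the weight of its block, minus the mismatches in that tree.

Now apply Lemma 3.5 with $U=N_0$ and $M=K(3L+1)$. Let $\mathcal F$ consist of all level-$0$ blocks and all nonempty tails of small firms. The targets are the requests of level $0$ and the weights of the selected nonempty tails of small firms.

Worker $j$ occurs in $\mathcal F$ an expected $1-y_j$ times, so (7) is the first hypothesis of the lemma. The second holds with $e=O(\log K)$, by the bound on requests above and by functions 2 and 3 of Step 5. We can therefore meet all the targets using $N_0$ and $O(\log K)$ fictitious workers. Give each resulting set to the firm that owns the corresponding tree or tail.

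#### Step 7: Building the large tails from $N_1$

In this step, $i$ ranges over the large firms. We partition $N_1$ into sets $Y_i$ with
$$\sum_i|w(Y_i)-\beta_i|=O(\log K).\tag{12}$$

**The reserve.** Designate one large firm as the *bank*. Let $H=K^{12}$ in the fine case and $H=K^4$ in the lattice case. Allot $2H$ exchange pairs to every other large firm. Initially that firm holds the set $A$ in $H$ of its pairs and the set $B$ in the others. The bank holds the opposite sets.

Let $R$ be the union of the allotted pairs, and put $N_2=N_1\setminus R$. We have $w(R)\le6K^{16}$ in the fine case and $w(R)\le4K^6$ in the lattice case.

Let $b_i'$ be $b_i$ minus the weight that $i$ holds in $R$. Adjust the bank's value by at most $4$, so that $\sum_ib_i'=w(N_2)$. All $b_i'$ are positive, because $b_i\ge L$. Consider the fractional assignments of $N_2$ in which each firm $i$ gets weight exactly $b_i'$.

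**Claim.** *In the lattice case, some such assignment gives the firms total offsets $\psi_i$ with $\sum_i|\phi_i^*-\psi_i|=O(\log K)$.*

*Proof.* Let $\theta$ be the density of a worker in $N_2$, so that $|\theta|\le\rho$. The workers within $2\tau$ of a given multiple of $g$ are consecutive in the sorted order. At most $K^2+2$ such disjoint groups cover all common workers. On each group, both $o_j$ and $(o_j-\theta w_j)^+$ are monotone and are at most $2\rho$ in absolute value.

By (8), the sum of either quantity over $N_1$ is within $O(K^2\rho)$ of its $\mathbf y$-weighted sum. Removing $R$ changes it by at most $2\rho\,w(R)$. Thus
$$\sum_{j\in N_2}o_j=\sum_jy_jo_j+O(1),\qquad\sum_{j\in N_2}(o_j-\theta w_j)^+=\sum_jy_j(o_j-\theta w_j)^++O(1).\tag{13}$$

Since each tail weighs within $6$ of $b_i$,
$$(\Phi_i-\theta b_i)^+\le6\rho+\sum_{j\in\text{tail of }i}(o_j-\theta w_j)^+.$$
Also $\rho\sum_i|b_i-b_i'|\le1$. Combining these facts with (10) and (13), we obtain for every set $I$ of large firms
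$$\sum_{i\in I}(\phi_i^*-\theta b_i')\le\sum_{j\in N_2}(o_j-\theta w_j)^++O(\log K).\tag{14}$$

Now fix numbers $\lambda_i\in[0,1]$. Fill the firms in decreasing order of $\lambda_i$ with the workers of $N_2$ in decreasing order of density, splitting workers as needed. Let $I$ be a nonempty initial set of firms, and let $\theta$ be the density of the last worker they use. These firms hold all workers of density above $\theta$ and none of density below it, so
$$\sum_{i\in I}(\psi_i-\theta b_i')=\sum_{j\in N_2}(o_j-\theta w_j)^+.$$
By (14), $\sum_{i\in I}(\phi_i^*-\psi_i)\le O(\log K)$. Apply this to $I=\{i:\lambda_i>z\}$ and integrate over $z\in[0,1]$. We get $\sum_i\lambda_i(\phi_i^*-\psi_i)\le O(\log K)$.

The left side is linear in $\boldsymbol\lambda$ and affine in the assignment. By the minimax theorem, a single assignment satisfies the bound for all $\boldsymbol\lambda$. For that assignment, $\sum_i(\phi_i^*-\psi_i)^+=O(\log K)$.

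Finally, $\sum_i\mathbb E\Phi_i=\sum_jy_jo_j$ and $\sum_i\psi_i=o(N_2)$. So (10) and (13) give $|\sum_i(\phi_i^*-\psi_i)|=O(\log K)$. Together these two bounds prove the claim. $\square$

**Making the assignment integral.** Take a vertex of the polytope of fractional assignments with weights $b_i'$ and, in the lattice case, with the offsets $\psi_i$ of the claim. Besides one equation for each worker, there are at most $2k$ equations. So at most $2k$ workers are split. Give each of them to one large firm.

Let $Y_i^0$ be the set now held by $i$, including its part of $R$. Every firm other than the bank has $|w(Y_i^0)-\beta_i|\le2K+6$. In the lattice case the split workers and the reserve change the offsets by $O(1)$ in total, so
$$\sum_i|\phi_i^*-o(Y_i^0)|=O(\log K).\tag{15}$$

**Using the exchange pairs.** A firm other than the bank can raise or lower its weight by swapping the two sets of a pair with the bank. It can do so $H$ times in either direction.

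In the fine case, each swap changes its weight by between $\tau/2$ and $2/K$. Since $H\tau/2=K^2/2\ge2K+6$, the firm can stop within $2/K$ of $\beta_i$.

In the lattice case,
$$\beta_i-w(Y_i^0)\equiv\phi_i^*-o(Y_i^0)\pmod g.$$
Let $z$ be an integer nearest to $(\beta_i-w(Y_i^0))/g$. Then $|z|\le(2K+6)K^2+1\le H$. After $|z|$ swaps in the appropriate direction, the error is at most $|\phi_i^*-o(Y_i^0)|+2HK\tau$, where $2HK\tau=2K^{-5}$.

In both cases the errors of the firms other than the bank sum to $O(\log K)$, using (15) in the lattice case. The bank holds the rest of $N_1$, so by (9) its error is also $O(\log K)$. This proves (12).

#### Step 8: The total loss

Steps 6 and 7 give the firms disjoint teams, which include $O(\log K)$ fictitious workers in total. Firm $i$ has weight at least $Q_i-e_i$, where $e_i$ is the sum of the mismatches in its trees and, for a large firm, its error in (12). By (11) and (12), $\sum_ie_i=O(\log^2K)$.

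A firm with $e_i>0$ has $m_i\ge2$, so $Q_i\ge1$, and (2) bounds its loss by $\mu e_i$. By (1), removing a fictitious worker costs at most $2\mu$. Together with (9), the remaining teams have total value at least
$$\sum_iv_i(Q_i)-O(\mu\log^2K)\ \ge\ LP-O(\mu\log^2K).$$
Since $\log K=O(\log k)$ for $k\ge2$, the theorem follows. $\square$

## B Examples

**Example B.1 (proof of Proposition 4.5).** Fix integers $0<t<m\le h$. There are $m$ workers of weight $1$ and one heavy worker of weight $h$. Three firms have
$$v_1(q)=\min\{q,m\},\qquad v_2(q)=\min\{q,t\},\qquad v_3(q)=t\min\{q/h,1\}.$$
Any further firms have value zero. Thus $\mu=m$. Put $s=t/m$, and consider the following fractional allocation.

- Firm 1 hires the heavy worker with probability $s$, and all the unit workers otherwise.
- Firm 2 hires a uniformly random set of $t$ unit workers.
- Firm 3 hires the heavy worker with probability $1-s$, and nobody otherwise.

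Every worker is used with total probability $1$, so $LP\ge m+t+t(1-s)$.

Now consider a partition. If firm 3 has the heavy worker, firms 1 and 2 together produce at most $m$, and the welfare is at most $m+t$. Otherwise firm 3 produces at most $tm/h$. In both cases the welfare is at most $m+t+tm/h$.

Letting $h\to\infty$, we obtain the lower bounds $s(1-s)$ for the supremum of $\Gamma(G)/\mu$ and $1+s(1-s)/(1+s)$ for the supremum of $LP/OPT$. The first equals $1/4$ at $s=1/2$. The second tends to $4-2\sqrt2$ as $s\to\sqrt2-1$. $\diamond$
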